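# NONLINEAR SYSTEMS WITH AN M-MATRIX BOUND AND BOUNDED COUPLING NEED ONLY POLYLOGARITHMICALLY MANY LINEAR SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Lipschitz systems $F(x)=0$ whose difference quotients are controlled entrywise, on the whole space, by one given nonsingular M-matrix. The mapping need not be differentiable or a gradient, and its off-diagonal derivatives may change sign. Suppose that each equation couples the other unknowns in disjoint groups of at most $\Delta$. We prove that $O(\Delta\Lambda^{10})$ sparse linear systems suffice to compute the solution to accuracy $\varepsilon$, without a good initial guess. Here $\Lambda$ is the logarithm of a common bound for the size, the data, the conditioning and $1/\varepsilon$. For bounded $\Delta$ and cheaply evaluated $F$, the expected work is nearly linear. If the signs of the derivatives are fixed and known, the factor $\Delta$ disappears. In general, methods using polynomially many evaluations need at least $\sqrt\Delta$ parallel rounds, up to logarithmic factors.

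*AMS Mathematics Subject Classification (2020):* 65H10, 65Y20

*Key words and phrases:* Nonlinear systems, M-matrices, P-contractions, global convergence, absolute value equations, complexity.

## 1. Introduction

Let $F=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n$. We want to compute $x^*$ with $F(x^*)=0$. Write $\mathbf 1_j$ for the $j$-th unit vector and put

$$q_{ij}(x,t)=\frac{f_i(x+t\mathbf 1_j)-f_i(x)}{t},\qquad t\ne0 .$$

Throughout, a nonsingular M-matrix $M=D-B$ is given, where $D=\operatorname{diag}(a_i)$ and $B=(b_{ij})\ge0$ has zero diagonal. We assume that, for all $x$ and $t$,

$$a_i\le q_{ii}(x,t)\le H,\qquad |q_{ij}(x,t)|\le b_{ij}\quad(i\ne j). \tag{1}$$

With $m$ the number of nonzero entries of $M$ and $\varepsilon$ the required accuracy, the given number $H$ also satisfies

$$H\ge\max\{2,\ m,\ \|M\|_\infty,\ \|M^{-1}\|_\infty,\ \|F(0)\|_\infty,\ 1/\varepsilon\}. \tag{2}$$

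We put $\Lambda=\log_2H$.

Condition (1) is a classical setting for the global convergence of relaxation methods. It includes the equations $x=G(x)$ with a P-contraction $G$ [10, Section 13.1]. It also includes the almost linear systems for which Cvetković and Krejić [6] proved global convergence of a modified unsymmetric SOR–Newton method. The classical estimates require of the order of $1/(1-\nu)$ sweeps per correct digit, where $\nu$ is the spectral radius of $D^{-1}B$. Newton's method avoids this factor near the solution of a smooth system. We ask whether it can be avoided globally, under (1) alone.

We say that $F$ has *coupling at most* $\Delta$, where $1\le\Delta\le n$, if each set $\{j:b_{ij}>0\}$ can be partitioned into groups of at most $\Delta$ indices so that $f_i$ is a sum of functions, each depending only on $x_i$ and on the unknowns of one group. The largest number of nonzero entries in a row of $M$ is always admissible. If every $f_i$ is a sum of functions of single unknowns, then $\Delta=1$.

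Our main result, Theorem 3, is that $O(\Delta\Lambda^{10})$ linear systems suffice under (1) and (2). The difficulty is that the signs of the derivatives between the current point and $x^*$ are unknown and may change arbitrarily often. One iteration of the method has the following form.

1. step: For each length in a geometric sequence, predict these signs from difference quotients and one linear system.
2. step: Solve an auxiliary almost linear system, which selects one length for each unknown.
3. step: Form a matrix $A$ from $M$ and the selected signs.
4. step: Halve $\|F(x)\|_1$ by an iteration that inverts $z\mapsto\frac12(F(z)+Az)$, a mapping whose signs are known.

For linear systems, nearly linear solvers are due to Cohen et al. [5] and, for general M-matrices, to Ahmadinejad et al. [1]. The closest nonlinear result that we use for comparison is that of Chen, Peng and Wang [3], who solve obstacle problems with a symmetric Laplacian in nearly linear time; see [11] for another convex class. These methods minimize an energy, which (1) does not provide. For general contractions, logarithmic dependence on the contraction gap is known in the Euclidean norm [8] and, for the number of queries, in the maximum norm [4]. Those bounds on the number of evaluations are at least linear in $n$. We know of no published bound for the class (1), even with bounded $\Delta$, that is polylogarithmic in both the dimension and the conditioning.

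## 2. Almost linear systems

The following notation is used in all sections. The identity matrix is $E$ and the vector of ones is $\mathbf 1$. Inequalities, absolute values and positive parts are componentwise. Arithmetic is exact.

Changing one coordinate at a time gives $F(x)-F(y)=J(x-y)$, where the entries of the *secant matrix* $J$ obey the bounds (1). Hence $x\mapsto x-F(x)/H$ has the componentwise Lipschitz matrix $E-M/H$, whose spectral radius is less than one. It follows that $F$ is a bijection. Also $M|x-y|\le|F(x)-F(y)|$, so

$$\|x-x^*\|_\infty\le H\|F(x)\|_1 .$$

We start at $x=0$ and decrease $R=\|F(x)\|_1$ until $R\le\varepsilon/H$. We may therefore assume $H^{-2}\le R\le H^2$.

As in [1], we first scale the system. Two linear systems give $v,w$ with $\|Mv-\mathbf 1\|_\infty\le\frac12$ and $\|M^Tw-\mathbf 1\|_\infty\le\frac12$. Their entries lie in $[1/(2H),2H^2]$. Replace $F(x)$ by $\operatorname{diag}(w)F(\operatorname{diag}(v)x)$, scale $M$ accordingly, and replace $H$ by a fixed power of itself. Signs and coupling are unchanged, and from now on

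$$M\mathbf 1\ge H^{-1}\mathbf 1,\qquad M^T\mathbf 1\ge H^{-1}\mathbf 1. \tag{3}$$

In particular, $\mathbf 1^TMr\ge0$ whenever $r\ge0$.

A quantity is *moderate* if it is at most $H^{O(1)}$. Auxiliary systems will have moderate data and will be solved to accuracy $H^{-c}$, with a sufficiently large constant $c$. This changes $\Lambda$ only by a constant factor. We count three operations.

- A *linear solve* is the solution, to such accuracy, of a system with a nonsingular M-matrix of order at most $2n$ and at most $2m$ nonzero entries. The matrix, its inverse and the right-hand side have moderate norms.
- A *round* evaluates every $f_i$ once. Each component may be evaluated at its own point, and all points are chosen before the round.
- A *difference Jacobian* consists of one quotient $q_{ij}$ for every $b_{ij}>0$.

In this section

$$F(x)=Mx+S(x),\qquad S(x)=(s_1(x_1),\dots,s_n(x_n))^T, \tag{4}$$

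with nondecreasing $s_i$. By (1), each $s_i$ is $H$-Lipschitz. We first treat a smoothed nonlinearity by a monotone iteration of the classical kind [10, Chapter 13].

**Lemma 1.** *Let $P=O(\Lambda)$ be a positive integer, let $0<\eta\le1$ with $1/\eta=O(\Lambda)$, and let*

$$\varphi_i(t)=\sum_{k=0}^3h_{ik}\min\{1,(t/u_k)^P\},\qquad h_{ik}\ge0,\quad 0<u_k\le\rho .$$

*Suppose that $\tau>0$, that $\tau\mathbf 1\le p\le\rho M\mathbf 1+\varphi(\rho\mathbf 1)$, and that $\rho,h_{ik},1/u_k,1/\tau$ are moderate. Then $O(\Lambda^4)$ linear solves give a vector $d$ with $0<d\le\rho\mathbf 1$ and*

$$\|Md+\varphi(d)-p\|_1\le\eta\|p\|_1+n\tau .$$

*Proof.* We maintain $d$ and $\tilde p$ such that $z=Md+\varphi(d)-\tilde p\ge0$. Initially $d=\rho\mathbf 1$ and $\tilde p=p$. The matrix $K=\operatorname{diag}(P\varphi_i(d_i)/d_i)$ has moderate entries, since $\varphi_i(t)/t\le\sum_kh_{ik}/u_k$. A linear solve with right-hand side $z+\frac\zeta2\mathbf 1$ gives $\delta$ with

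$$(M+K)\delta=z+\xi,\qquad 0\le\xi\le\zeta\mathbf 1 .$$

Put $d'=d-\delta$ and $\tilde p'=\tilde p-\xi$. We choose $\zeta$ so that its product with the total number of steps is at most $\tau/2$. Then $0<p-\frac\tau2\mathbf 1\le\tilde p\le p$ throughout.

Since $(M+K)^{-1}\ge0$ and $(M+K)d'=\tilde p'+(P-1)\varphi(d)>0$, the ratios $\theta_i=d_i'/d_i$ lie in $(0,1]$. For $0\le\theta\le1$ we have $\varphi_i(\theta t)\ge\theta^P\varphi_i(t)$. Hence

$$0\le\varphi_i(d_i)-\varphi_i(d_i')\le P(1-\theta_i)\varphi_i(d_i)=(K\delta)_i .$$

The new residual $z'=K\delta-(\varphi(d)-\varphi(d'))$ therefore satisfies $0\le z'\le K\delta$.

Let $\Phi(d)=\sum_i\int_0^{d_i}\varphi_i(t)\,dt/t$. The same inequality for $\varphi_i(\theta t)$ gives

$$\Phi(d)-\Phi(d')\ge\sum_i\varphi_i(d_i)\frac{1-\theta_i^P}{P}\ge\frac{\mathbf 1^TK\delta}{P^2}\ge\frac{\|z'\|_1}{P^2}.$$

Termwise integration and (3) give

$$0\le\Phi(d)\le\Big(1+\max_k\ln\frac{\rho}{u_k}\Big)\mathbf 1^T\varphi(d)\le O(\Lambda)\,(\|p\|_1+\|z\|_1).$$

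Thus, starting from a residual $z$, one of the next $T$ residuals has norm at most $O(\Lambda^3/T)(\|p\|_1+\|z\|_1)$.

Within $O(\Lambda^3)$ steps we reach norm at most $\frac12(\|p\|_1+\|z\|_1)$. After $O(\Lambda)$ repetitions the norm is at most $2\|p\|_1$. Another $O(\Lambda^3/\eta)$ steps bring it to at most $\eta\|p\|_1$. Finally, $\|p-\tilde p\|_1\le n\tau$. □

**Theorem 1.** *Under (1) and (2), a system of the form (4) can be solved to accuracy $\varepsilon$ in the maximum norm with $O(\Lambda^6)$ linear solves and $O(\Lambda^2)$ rounds.*

*Proof.* It suffices to reduce $R=\|F(x)\|_1$ to $3R/4$ with $O(\Lambda^5)$ linear solves and $O(\Lambda)$ rounds. Passing to the mapping $-F(-\,\cdot)$ and the point $-x$ if necessary, assume $\|F(x)^+\|_1\le R/2$. Put $y=F(x)^+$ and $\rho=HR$. By (3),

$$F(x)\le y\le F(x+\rho\mathbf 1). \tag{5}$$

We perform $N=\lceil\log_2(16nH^2)\rceil$ stages. Each stage preserves (5), halves $\rho$, and moves $y$ by at most $R/(8N)$ in the $1$-norm. It also increases $\|y-F(x)\|_1$ by at most $R/(8N)$, so this norm stays below $9R/8$. At the end,

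$$\|y-F(x)\|_1\le2nH\rho\le R/8,\qquad \|y\|_1\le R/2+R/8,$$

which gives the required reduction.

To carry out one stage, put

$$\psi_i(t)=s_i(x_i+t)-s_i(x_i),\qquad \tau=\frac R{48nN},\qquad \eta=\frac1{32N}.$$

Let $u_0=\min\{\tau/H,\rho/4\}$ and $u_k=k\rho/4$ for $1\le k\le4$. Define $\varphi_i$ as in Lemma 1, with

$$h_{i0}=\psi_i(u_1)+\tau,\qquad h_{ik}=\psi_i(u_{k+1})-\psi_i(u_k)\quad(k=1,2,3).$$

Choose $P=O(\Lambda)$ so that $(2/3)^PH\rho\le\tau$. Then

$$\psi_i(t)-\tau\le\varphi_i(t)\le\psi_i(t+\rho/2)+2\tau,\qquad0\le t\le\rho. \tag{6}$$

For the first inequality, $\psi_i(t)\le\tau$ on $[0,u_0]$, while $\varphi_i(t)\ge\psi_i(u_{k+1})$ on $[u_k,u_{k+1}]$. For the second, the terms with $u_k\le t+\rho/4$ sum to at most $\psi_i(t+\rho/2)+\tau$. In all other terms $t/u_k\le2/3$, so they sum to at most $\tau$.

By (5), Lemma 1 applies to $p=y-F(x)+\tau\mathbf 1$, and $\|p\|_1\le2R$. Let $d$ be its output, $z=Md+\varphi(d)-p$ and $x'=x+d$. From (6),

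$$F(x')-y\le z+2\tau\mathbf 1,\qquad F(x'+\tfrac\rho2\mathbf 1)-y\ge z-\tau\mathbf 1 .$$

Let $y'$ be the componentwise projection of $y$ onto $[F(x'),F(x'+\frac\rho2\mathbf 1)]$. Then (5) holds for $x',y',\rho/2$, and

$$\|y'-y\|_1\le\|z\|_1+2n\tau\le2\eta R+3n\tau=\frac R{8N}.$$

Since $d\ge0$, we have $\mathbf 1^TF(x')\ge\mathbf 1^TF(x)$. Hence $\|y'-F(x')\|_1=\mathbf 1^T(y'-F(x'))$ exceeds $\|y-F(x)\|_1$ by at most $R/(8N)$. The stage uses $O(\Lambda^4)$ linear solves and $O(1)$ rounds. □

## 3. Systems with known signs

We now allow each $f_i$ to depend nonlinearly on all its unknowns, with no restriction on the coupling.

**Theorem 2.** *Let (1) and (2) hold. Suppose that signs $c_{ij}\in\{-1,1\}$ are given such that $q_{ij}(x,t)$ always lies between $0$ and $-c_{ij}b_{ij}$ for $i\ne j$. Then $x^*$ can be computed to accuracy $\varepsilon$ with $O(\Lambda^7)$ linear solves and $O(\Lambda^3)$ rounds.*

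*Proof.* We first remove the signs by a nonlinear form of Gremban's doubling [7]. Let $\xi^i(x,y)$ have $j$-th component $x_j$ if $j=i$ or $c_{ij}=1$, and $-y_j$ otherwise. Consider the $2n$ equations

$$f_i(\xi^i(x,y))=0,\qquad -f_i(-\xi^i(y,x))=0,\qquad i=1,\dots,n .$$

Their solution is $(x^*,-x^*)$, and all their off-diagonal quotients are nonpositive. They satisfy (1) and (3) with the matrix

$$\begin{pmatrix}D-B_+&-B_-\\-B_-&D-B_+\end{pmatrix},$$

where $B_\pm$ contains the entries of $B$ with $c_{ij}=\pm1$. We may therefore assume that all $c_{ij}=1$.

The mapping $G(x)=F(x)-Mx$ is then nondecreasing in every unknown, with off-diagonal quotients in $[0,b_{ij}]$. Given $x$, define

$$s_i(t)=g_i\big(x+(t-x_i)\mathbf 1\big).$$

These functions are nondecreasing and $2H$-Lipschitz. The next iterate $x'$ is the solution of $Mx'+S(x')=0$.

Put $e=x-x^*$ and $e'=x'-x^*$. For some $\theta_{ii}\ge0$ and $\theta_{ij}\in[0,b_{ij}]$,

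$$-(Me')_i=s_i(x_i')-g_i(x^*)=\theta_{ii}e_i'+\sum_{j\ne i}\theta_{ij}(e_i'+e_j-e_i).$$

Multiply by $e_i'$, use $u(u+v)\ge-v^2/4$, and sum over $i$. This gives

$$e'^TMe'\le\frac14\sum_{i,j}b_{ij}(e_i-e_j)^2 .$$

On the other hand,

$$e^TMe=\frac12\sum_{i,j}b_{ij}(e_i-e_j)^2+\frac12\sum_i(M\mathbf 1+M^T\mathbf 1)_i\,e_i^2 .$$

Thus $e'^TMe'\le\frac12e^TMe$. Moreover, $(e^TMe)^{1/2}$ is a norm, equivalent to the maximum norm with moderate constants. Errors in the computation of $x'$ accumulate in this norm as a geometric series. So $O(\Lambda)$ applications of Theorem 1 suffice. □

The same doubling turns a linear system with diagonal $D$ and off-diagonal entries of modulus at most $b_{ij}$ into one linear solve.

## 4. Global convergence for arbitrary signs

From now on we assume only (1)–(3) and coupling at most $\Delta$. Fix $x$. For a displacement $e$, write $r=|e|$ and $e_i=\sigma_ir_i$ with $\sigma_i\in\{-1,1\}$. Either sign is allowed when $e_i=0$. A *pair* is an $(i,j)$ with $b_{ij}>0$. The *weight* of a set of pairs is the sum of their $b_{ij}$.

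For $h>0$ define the test

$$T_{ij}(s)=-\operatorname{sgn}\big(f_i(x+sh\mathbf 1_j)-f_i(x)\big),\qquad s=\pm1,$$

with $\operatorname{sgn}0=1$. A pair is *exceptional* for $e$ if $r_j\ge h$ and $T_{ij}(\sigma_j)\ne\sigma_i$.

**Lemma 2.** *Let $\|F(x+e)-F(x)\|_1\le Q$. Then*

(a) *$(Mr)_i\le\sigma_i(f_i(x+e)-f_i(x))$ for every $i$;*

(b) *$\|M(r-t\mathbf 1)^+\|_1\le2Q$ for every $t\ge0$;*

(c) *the exceptional pairs have weight at most $\Delta Q/h$.*

*Proof.* For a group $\Gamma$ of equation $i$, let $e^\Gamma$ agree with $e$ on $\Gamma$ and vanish elsewhere. By (1),

$$\ell_{i\Gamma}=\sigma_i\big(f_i(x+e^\Gamma)-f_i(x)\big)+\sum_{j\in\Gamma}b_{ij}r_j\ge0 .$$

Move the unknowns other than $x_i$ first, and $x_i$ last. The contributions of the groups add, so

$$\sigma_i\big(f_i(x+e)-f_i(x)\big)\ge(Mr)_i+\sum_\Gamma\ell_{i\Gamma}.$$

This proves (a), and hence $\|(Mr)^+\|_1\le Q$. Since $\mathbf 1^TMr\ge0$, it also gives $\sum_{i,\Gamma}\ell_{i\Gamma}\le Q$.

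If $r_i\le t$, the $i$-th component of $M(r-t\mathbf 1)^+$ is nonpositive. If $r_i>t$, it is at most $(Mr)_i-t(M\mathbf 1)_i\le(Mr)_i$. Thus $M(r-t\mathbf 1)^+\le(Mr)^+$. The vector on the left has nonnegative sum, which proves (b).

Finally, let $j\in\Gamma$ and $r_j\ge h$. Between $x+\sigma_jh\mathbf 1_j$ and $x+e^\Gamma$, the function $f_i$ changes by at most $\sum_{k\in\Gamma}b_{ik}r_k-b_{ij}h$. Therefore

$$\sigma_i\big(f_i(x+\sigma_jh\mathbf 1_j)-f_i(x)\big)\le\ell_{i\Gamma}-b_{ij}h .$$

An exceptional pair must thus have $b_{ij}h\le\ell_{i\Gamma}$. Each group has at most $\Delta$ members, and (c) follows. □

The next lemma predicts the products $\sigma_i\sigma_j$ without knowledge of $e$.

**Lemma 3.** *Given $x$ and $\rho>0$, two difference Jacobians and one linear solve give signs $c_{ij}$ with the following property. For every $e$ with $\|F(x+e)-F(x)\|_1\le Q$, the pairs satisfying*

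$$r_j\ge\rho,\qquad c_{ij}\ne\sigma_i\sigma_j$$

*have weight at most $42\Delta Q/\rho$.*

*Proof.* Take $h=\rho/2$ and write $T_{ij}(s)=\alpha_{ij}s+\gamma_{ij}$. One of the two coefficients is zero and the other is $\pm1$. Let $\mu$ solve

$$a_i\mu_i=\sum_jb_{ij}(\alpha_{ij}\mu_j+\gamma_{ij}),\qquad i=1,\dots,n. \tag{7}$$

Compute $\mu$ within $1/2$ in the maximum norm, and let $\hat\sigma_j$ be the sign of the $j$-th computed component. Define

$$c_{ij}=\alpha_{ij}+\gamma_{ij}\hat\sigma_j .$$

Now fix $e$, and put

$$\chi=\frac{(r-h\mathbf 1)^+-(r-2h\mathbf 1)^+}{h}.$$

Then $0\le\chi\le\mathbf 1$, and $\|M\chi\|_1\le4Q/h$ by Lemma 2(b). For a pair that is not exceptional, $\sigma_i\chi_j=(\alpha_{ij}\sigma_j+\gamma_{ij})\chi_j$. For an exceptional pair, the two sides differ by at most $2$. Hence

$$a_i\sigma_i\chi_i=\sum_jb_{ij}(\alpha_{ij}\sigma_j+\gamma_{ij})\chi_j+\xi_i,\qquad\|\xi\|_1\le\frac{(4+2\Delta)Q}{h}.$$

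Subtraction from (7) yields

$$a_i|\mu_i-\sigma_i\chi_i|\le\sum_jb_{ij}\big(|\alpha_{ij}||\mu_j-\sigma_j\chi_j|+|\gamma_{ij}|(1-\chi_j)\big)+|\xi_i| .$$

Since $M\mathbf 1\ge0$, we also have

$$a_i(1-\chi_i)\ge\sum_jb_{ij}(1-\chi_j)-|(M\chi)_i| .$$

Subtract these two inequalities and use $|\alpha_{ij}|+|\gamma_{ij}|=1$. The numbers $z_i=(|\mu_i-\sigma_i\chi_i|-1+\chi_i)^+$ then satisfy

$$a_iz_i\le\sum_jb_{ij}|\alpha_{ij}|z_j+|\xi_i|+|(M\chi)_i| .$$

Summing over $i$ and using $a_j\ge\sum_ib_{ij}$, we obtain

$$\sum_{i,j}b_{ij}|\gamma_{ij}|z_j\le\frac{(8+2\Delta)Q}{h}. \tag{8}$$

Consider a pair that is not exceptional and has $r_j\ge\rho$ and $c_{ij}\ne\sigma_i\sigma_j$. Since $\sigma_i\sigma_j=\alpha_{ij}+\gamma_{ij}\sigma_j$, it has $|\gamma_{ij}|=1$ and $\hat\sigma_j\ne\sigma_j$. Also $\chi_j=1$, so $z_j=|\mu_j-\sigma_j|\ge1/2$. By (8) and Lemma 2(c), the weight in the statement is at most $(16+5\Delta)Q/h\le42\Delta Q/\rho$. □

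Different lengths $\rho$ may give different signs, and the sizes of the components of $x^*-x$ are unknown. We choose the lengths through an almost linear system that charges for each disagreement between consecutive predictions.

**Lemma 4.** *Let $R=\|F(x)\|_1\in[H^{-2},H^2]$. With $O(\Lambda)$ difference Jacobians and $O(\Lambda^6)$ linear solves one can compute signs $c_{ij}$ such that, for $A=D-(c_{ij}b_{ij})$ and some $e\in\mathbb R^n$,*

$$\|F(x+e)\|_1\le R/8,\qquad\|Ae\|_1=O(\Delta\Lambda R).$$

The vector $e$ is used only in the analysis.

*Proof.* Put $N=\lceil3\Lambda\rceil$ and $\rho_k=2^kR/H^2$ for $0\le k\le N$, so that $\rho_N\ge HR$. Let $c^k_{ij}$ be the signs from Lemma 3 for $\rho_k$. Define

$$\beta_{jk}=\sum_{i:\ c^k_{ij}\ne c^{k-1}_{ij}}b_{ij},\qquad L_j(t)=\sum_{k=1}^N\beta_{jk}\min\{\rho_k,(t-\rho_k)^+\}.$$

When two consecutive predictions differ, one of them differs from $\sigma_i\sigma_j$. Lemma 3 therefore shows that every $e$ with $\|F(x+e)-F(x)\|_1\le2R$ satisfies

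$$\sum_jL_j(r_j)\le\sum_{k=1}^N\rho_k\Big(\frac{84\Delta R}{\rho_k}+\frac{84\Delta R}{\rho_{k-1}}\Big)=252N\Delta R. \tag{9}$$

*Choice of the signs.* Put $\kappa=2016N\Delta$, and let $\hat r$ solve the almost linear system

$$M\hat r+\kappa^{-1}L(\hat r)=|F(x)|. \tag{10}$$

The vector $L(\hat r)$ equals a nonnegative diagonal matrix times $\hat r$. Hence $0\le\hat r\le M^{-1}|F(x)|\le HR\,\mathbf 1$. Summation of (10) gives

$$\sum_jL_j(\hat r_j)\le\kappa R. \tag{11}$$

By Theorem 1, compute $\tilde r$ with $\|\tilde r-\hat r\|_\infty\le\rho_0$. Let $k_j$ be the largest $k\in\{1,\dots,N\}$ with $3\rho_k\le\tilde r_j$, or $0$ if there is none. Then

$$\hat r_j\le8\rho_{k_j},\qquad\text{and}\qquad\hat r_j\ge2\rho_{k_j}\ \text{ if }k_j\ge1. \tag{12}$$

Set $c_{ij}=c_{ij}^{k_j}$.

*Choice of $e$.* Let $\Pi$ be the projection onto the box $|e|\le\hat r$. By Brouwer's theorem there is an $e$ with $e=\Pi(e-F(x+e))$. If $f_i(x+e)\ne0$, then $r_i=\hat r_i$ and we may take $\sigma_i=-\operatorname{sgn}f_i(x+e)$. Since $r\le\hat r$, Lemma 2(a) and (10) give

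$$|f_i(x+e)|\le|f_i(x)|-(Mr)_i\le|f_i(x)|-(M\hat r)_i=\kappa^{-1}L_i(r_i).$$

Thus $\|F(x+e)\|_1\le\kappa^{-1}\sum_iL_i(r_i)$. By (11) this is at most $R$. Consequently (9) applies to $e$, and it improves the bound to $R/8$.

*Estimate of $Ae$.* Call a pair *wrong* if $c_{ij}\ne\sigma_i\sigma_j$. Then

$$\|Ae\|_1\le\|Mr\|_1+2\sum_{\text{wrong}}b_{ij}r_j,$$

and $\|Mr\|_1\le4R$ by Lemma 2(b). Pairs with $r_j<\rho_0$ contribute at most $R$ to the sum, because $\sum b_{ij}\le H^2$.

For any other wrong pair, let $k$ be the largest index with $k\le k_j$ and $\rho_k\le r_j$. By (12), $r_j\le8\rho_k$. There are two cases.

- The pairs with $c^k_{ij}\ne\sigma_i\sigma_j$ contribute at most $8\cdot84\Delta R$ for each $k$, by Lemma 3.
- If $c^k_{ij}=\sigma_i\sigma_j$, then $c_{ij}^l\ne c_{ij}^{l-1}$ for some $l$ with $k<l\le k_j$. By (12), this pair contributes at least $b_{ij}\rho_l\ge b_{ij}r_j/4$ to $L_j(\hat r_j)$. By (11), all such pairs contribute at most $4\kappa R$ to the sum.

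The total is $O(\Delta\Lambda R)$. □

**Theorem 3.** *Let $F$ satisfy (1) and (2) and have coupling at most $\Delta$. Given $M$, $H$ and $\Delta$, a deterministic method computes $x$ with $\|x-x^*\|_\infty\le\varepsilon$ using*

(a) *$O(\Delta\Lambda^{10})$ linear solves,*

(b) *$O(\Delta\Lambda^6)$ rounds and $O(\Lambda^2)$ difference Jacobians,*

(c) *$O(\Delta m\Lambda^{11})$ further arithmetic operations and comparisons.*

*Proof.* We show how to halve $R=\|F(x)\|_1$. Take $A$ and $e$ from Lemma 4, and put

$$\tilde F(z)=\tfrac12\big(Az+F(z)\big).$$

Its diagonal quotients lie in $[a_i,H]$, and its off-diagonal quotients lie between $0$ and $-c_{ij}b_{ij}$. Thus $\tilde F$ is a bijection, and Theorem 2 evaluates its inverse. Define

$$\mathcal T(y)=y-F\big(\tilde F^{-1}(y)\big).$$

Equivalently, $\mathcal T$ sends $\frac12(Az+F(z))$ to $\frac12(Az-F(z))$, like a reflection in the Peaceman–Rachford method.

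We claim that $\mathcal T$ is nonexpansive in the $1$-norm. For every secant matrix $J$ of $F$,

$$|A+J|_{ij}+|A-J|_{ij}=2b_{ij}\quad(i\ne j),\qquad(A+J)_{jj}-|A-J|_{jj}=2a_j .$$

Together with $a_j\ge\sum_ib_{ij}$, these identities give, for every $v$,

$$\|(A+J)v\|_1\ge\sum_j\Big((A+J)_{jj}-\sum_{i\ne j}|A+J|_{ij}\Big)|v_j|\ge\sum_{i,j}|A-J|_{ij}|v_j|\ge\|(A-J)v\|_1 .$$

This proves the claim.

Let $y^0=\tilde F(x)$ and $\bar y=\tilde F(x+e)$. By Lemma 4, with an absolute constant $C\ge1$,

$$\|\bar y-\mathcal T\bar y\|_1\le R/8,\qquad\|\bar y-y^0\|_1\le\Theta:=C\Delta\Lambda R .$$

Put $\lambda=R/(16\Theta)$. Following Browder [2], we anchor the iteration at its starting point:

$$y^{k+1}=(1-\lambda)\mathcal Ty^k+\lambda y^0. \tag{13}$$

This is a contraction with factor $1-\lambda$. Its fixed point $y_\lambda$ satisfies

$$\|y_\lambda-\bar y\|_1\le(1-\lambda)\big(\|y_\lambda-\bar y\|_1+R/8\big)+\lambda\Theta,$$

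so $\|y_\lambda-\bar y\|_1\le\Theta+(1-\lambda)R/(8\lambda)$. It follows that

$$\|y_\lambda-\mathcal Ty_\lambda\|_1=\lambda\|y^0-\mathcal Ty_\lambda\|_1\le\lambda\big(\Theta+R/8+\|y_\lambda-\bar y\|_1\big)\le2\lambda\Theta+R/8=R/4 .$$

Also $\|y^0-y_\lambda\|_1\le R/(4\lambda)$. After $k=O(\lambda^{-1}\log\lambda^{-1})=O(\Delta\Lambda^2)$ steps of (13), we have $\|y^k-y_\lambda\|_1\le R/16$. This remains true if each value of $\mathcal T$ has an error of at most $\lambda R/32$, since these errors accumulate to at most $R/32$. All iterates are moderate.

The mapping $y\mapsto y-\mathcal Ty$ is $2$-Lipschitz, so

$$\|F(\tilde F^{-1}(y^k))\|_1=\|y^k-\mathcal Ty^k\|_1\le3R/8 .$$

One more application of Theorem 2 gives $x'$ with $\|F(x')\|_1\le R/2$.

We need $O(\Lambda)$ halvings. In total, Lemma 4 is applied $O(\Lambda)$ times and Theorem 2 is applied $O(\Delta\Lambda^3)$ times. This gives (a) and (b). The remaining calculations take $O(m\Lambda)$ operations per linear solve, which gives (c). □

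For the total work we use the following result of [1], based on the solver of [5]. A system with a nonsingular M-matrix having $m$ nonzero entries can be solved, with high probability, in $m$ times a polylogarithmic number of operations. The logarithms are those of the order, the norms of the matrix and its inverse, and the reciprocal relative residual required. Since residuals can be checked, a failed solve can be repeated.

**Corollary 1.** *In Theorem 3, suppose that a round costs $O(m)$ operations and a difference Jacobian costs $O(\Delta m)$ operations. Then $x^*$ can be computed to accuracy $\varepsilon$ in an expected number of $\Delta m\Lambda^{O(1)}$ operations. In Theorem 2, if a round costs $O(m)$ operations, the expected number is $m\Lambda^{O(1)}$.*

## 5. Examples

In this section $\langle A\rangle$ is the comparison matrix of $A$, and $H$ is chosen according to (1) and (2).

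**P-contractions.** Suppose that $|G(x)-G(y)|\le W|x-y|$, where $W\ge0$ has spectral radius less than one. Then $F(x)=x-G(x)$ satisfies (1) with $M=E-W$. If the rows of $W$ have boundedly many nonzero entries and each component of $G$ costs $O(1)$ operations, the fixed point is computed in $n\Lambda^{O(1)}$ expected operations.

**Absolute value equations.** Consider $Ax+C|x|=y$, where $M=\langle A\rangle-|C|$ is a nonsingular M-matrix. Multiply each equation by the sign of its diagonal entry in $A$. Then (1) holds with $\Delta=1$, and each quotient costs $O(1)$ operations. The expected work is $m\Lambda^{O(1)}$, whatever the row lengths and the signs in $A$ and $C$.

**The system of [6].** Consider $Ax+S(x)=0$ with $|s_i'|\le\gamma$. After the same change of signs, Theorem 2 applies whenever $M=\langle A\rangle-\gamma E$ is a nonsingular M-matrix.

The global convergence condition of [6, Theorem 2] implies this. Indeed, let $D_A$ be the diagonal of $A$ and put $W=|D_A|^{-1}(|A-D_A|+\gamma E)$. That condition involves only moduli and is preserved when the off-diagonal moduli decrease. It therefore applies to the linear systems $|D_A|(E-tW)x=0$ for $0\le t\le1$ and makes their solutions unique. By the Perron–Frobenius theorem, $W$ has spectral radius less than one.

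**A system with large coupling.** The last example shows that some power of $\Delta$ is necessary in Theorem 3(b). It uses hidden random directions, as in Nemirovski's lower bound for parallel optimization [9].

**Theorem 4.** *Let $\Delta\ge2$ and $N\ge1$ be integers, and put*

$$L=\Big\lfloor\sqrt{\Delta/(8\ln(4N\Delta))}\Big\rfloor .$$

*There is a family of systems with coupling at most $\Delta$, satisfying (1) and (2) with a common $M$, $H=\Delta^3$ and $\varepsilon=1/4$, that has the following property. Let a method, possibly randomized, evaluate $F$ at no more than $N$ points in at most $L$ successive batches. Then on some member of the family it attains accuracy $\varepsilon$ with probability at most $1/2$.*

*Proof.* Put $\theta=\sqrt{2\ln(4N\Delta)/\Delta}$, so that $L\theta\le1/2$. Choose independent uniform vectors $\sigma^0,\dots,\sigma^L\in\{-1,1\}^\Delta$. Let $\Pi$ be the projection onto $[-1,1]^\Delta$. For unknowns $x^0,\dots,x^L\in\mathbb R^\Delta$, define

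$$F^0(x)=x^0-\sigma^0,\qquad F^k(x)=x^k-\Big(\frac{(\sigma^{k-1})^T\Pi x^{k-1}}{\Delta}-\theta\Big)^+\sigma^k\quad(1\le k\le L).$$

Take $D=E$, and let $B$ have entries $1/\Delta$ in its first block subdiagonal. Then $\|M^{-1}\|_\infty=L+1\le\Delta$ and $m\le\Delta^3$, so (1) and (2) hold. The solution is $x^k=(1-k\theta)\sigma^k$. An answer within $1/4$ therefore determines $\sigma^L$.

Fix the random choices of the method. Consider a modified run in which batch $t$ is answered with $F^k(x)$ replaced by $x^k$ for all $k\ge t$. The points of batch $t$ then depend only on the $\sigma^k$ with $k\le t-2$.

By Hoeffding's inequality, a given replacement at a given point changes the answer with probability at most $e^{-\Delta\theta^2/2}=1/(4N\Delta)$. The true and modified runs thus differ with probability at most $1/4$. The output of the modified run is independent of $\sigma^L$, so it is accurate with probability at most $2^{-\Delta}\le1/4$. The average probability of success over the family is therefore at most $1/2$. □

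Theorem 4 concerns parallel rounds and not total work, and we do not close the gap between $\sqrt\Delta$ and $\Delta$. The upper bounds require one matrix $M$ for all points, so they do not cover mappings that are merely diagonally dominant at each point. The powers of $\Lambda$ have not been optimized, and no claim is made about practical running times.

## References

[1] Ahmadinejad, A., Jambulapati, A., Saberi, A., Sidford, A., Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications, Proc. ACM–SIAM Symposium on Discrete Algorithms, 2019.

[2] Browder, F.E., Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. 24 (1967), 82–90.

[3] Chen, L., Peng, R., Wang, D., $\ell_2$-norm flow diffusion in near-linear time, arXiv:2105.14629, 2021.

[4] Chen, X., Li, Y., Yannakakis, M., Computing a fixed point of contraction maps in polynomial queries, Proc. ACM Symposium on Theory of Computing, 2024.

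[5] Cohen, M.B., Kelner, J., Kyng, R., Peebles, J., Peng, R., Rao, A.B., Sidford, A., Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, arXiv:1811.10722, 2018.

[6] Cvetković, Lj., Krejić, N., Local and global convergence of the unsymmetric SOR–Newton method, Univ. u Novom Sadu Zb. Rad. Prirod.-Mat. Fak. Ser. Mat. 23, 2 (1993), 381–391.

[7] Gremban, K.D., Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems, Ph.D. thesis, Carnegie Mellon University, 1996.

[8] Huang, Z., Khachiyan, L., Sikorski, K., Approximating fixed points of weakly contracting mappings, J. Complexity 15 (1999), 200–213.

[9] Nemirovski, A., On parallel complexity of nonsmooth convex optimization, J. Complexity 10 (1994), 451–463.

[10] Ortega, J.M., Rheinboldt, W.C., Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

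[11] Yoshida, Y., Solving hypergraph Laplacian systems in almost-linear time, arXiv:2604.27651, 2026.
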